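# One Classifier for All Radii: Input-Dependent Randomized Smoothing Beyond the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing with a constant noise level truncates large certified radii, loses accuracy and shrinks classes. Input-dependent smoothing was meant to repair these defects, but its standard certificate allows almost no variation of the noise in high dimension. We show that the three defects can be removed together, at a query cost that does not involve the dimension.

Suppose that at each scale the data is approximated by a mixture of bi-Lipschitz images of log-concave distributions, of any dimensions, at most $M$ of which come near any point. Then every black-box classifier can be replaced by one stateless smoothed classifier that, on all but a fraction $\delta$ of the data, keeps the prediction and certifies a constant fraction of the input's own distance to the other classes. The number of queries is polynomial in $M$, $1/\delta$ and the logarithm of the range of radii covered. For log-concave data the fraction improves to $1-\varepsilon$. Polynomial dependence on $M$ and $1/\delta$ is necessary for every black-box certifier.

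## 1. Introduction

Randomized smoothing (RS) turns a classifier $f$ on $\mathbb R^N$ into a certifiably robust classifier $g$ by voting under Gaussian noise of standard deviation $\sigma$. If a class receives probability $p_A>1/2$, the prediction is constant within distance $\sigma\Phi^{-1}(p_A)$ (Cohen et al., 2019).

No single $\sigma$ suits all inputs. With $n$ samples the reported radius stays below about $\sigma\sqrt{2\log n}$, so certified accuracy ends in a "waterfall". A larger $\sigma$ postpones the waterfall, but it lowers accuracy and shrinks some classes more than others (Mohapatra et al., 2021). Keeping the noise inside a ball of radius $d$ on which $f$ is constant avoids this damage, but certifies a radius of order only $d\sqrt{\log n/N}$.

Input-dependent randomized smoothing (IDRS) aims to use much noise far from the decision boundary and little noise near it. Súkeník, Kuvshinov and Günnemann (2022) showed that early proposals of this kind were invalid. They also proved a curse of dimensionality: a certificate based on $p_A$ alone requires the noise levels at the input and at the adversary to agree up to a relative error of order $N^{-1/2}$. They left open whether a better design could substantially outperform constant smoothing.

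We answer this question in the query model. There are three contributions.

First, we define a complexity $M$ of the data distribution, which counts the log-concave pieces needed to describe it locally. A single classifier can preserve the predictions of $f$ and certify a constant fraction of each input's margin, at all scales together, with a cost polynomial in $M$ (Theorem 2.2). The pieces may be curved, singular, overlapping and high-dimensional.

Second, for log-concave data we give an explicit function $\sigma(x)$ that certifies a fraction $1-\varepsilon$ of the margin (Theorem 3.3).

Third, we prove lower bounds. Polynomially many queries in $M$ and $1/\delta$ are needed by every black-box method. Standard constant-$\sigma$ certification needs a number of samples exponential in the range of margins (Section 5).

All proofs are in Appendix A.

## 2. IDRS without the Curse of Dimensionality

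Let $\mathcal C$ be a finite set of at least two classes, $f:\mathbb R^N\to\mathcal C$ a Borel classifier, and $\mu$ the distribution of the inputs. Norms are Euclidean. We write $\Phi,\varphi$ for the standard normal distribution function and density, and $\xi$ for a standard Gaussian vector. Log-concave distributions may live on affine subspaces, and include point masses.

Let $S_B$ be the support of the restriction of $\mu$ to $\{f=B\}$. The *margin* of $x$ is
$$d(x)=\min_{B\ne f(x)}\operatorname{dist}(x,S_B),\qquad \operatorname{dist}(x,\emptyset)=\infty .$$
It is at least the distance from $x$ to the decision boundary of $f$. It can be much larger, since it ignores the behavior of $f$ off the data. No classifier that agrees with $f$ at $x$ and almost everywhere is robust at $x$ beyond $d(x)$. We fix a largest radius of interest $r$ and put $\bar d(x)=\min\{d(x),r\}$.

A *certifier* is a randomized algorithm that receives $x$, queries $f$ at points of its choice, and either abstains or returns a class $A$ and a radius $R>0$. It may depend on $\mu$. It learns about $f$ only through queries and keeps no memory of earlier inputs.

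The certifier is *valid* at level $\alpha$ if for every $f$ there is a classifier $g_f$ with the following property. At every $x\in\mathbb R^N$, the probability of returning a pair $(A,R)$ such that $g_f\neq A$ somewhere in the open ball $B(x,R)$ is at most $\alpha$.

**Definition 2.1.** The distribution $\mu$ has an *$(M,\kappa)$-atlas at scale $s$*, where $\kappa\ge1$, if $X\sim\mu$ can be coupled with a countably valued index $\Theta$ and a latent vector $Z$ such that:

1. Given $\Theta=j$, the vector $Z$ has a log-concave law $\lambda_j$ on some $\mathbb R^{N_j}$.
2. There are *charts* $T_j:\operatorname{supp}\lambda_j\to\mathbb R^N$ with
$$\|z-z'\|\le\|T_jz-T_jz'\|\le\kappa\|z-z'\|,$$
and $\|X-T_\Theta Z\|\le s/(100\kappa)$ almost surely.
3. Every point of $\mathbb R^N$ is at distance less than $s$ from at most $M$ of the sets $T_j(\operatorname{supp}\lambda_j)$.

Three examples show the scope of the definition.

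- A mixture of $M$ log-concave distributions has an $(M,1)$-atlas at every scale, whatever their weights, ranks and positions. Bending each component by a map of distortion $\kappa$ gives an $(M,\kappa)$-atlas.
- If $\operatorname{supp}\mu$ has doubling dimension $N'$, rounding $X$ to an $s/100$-net gives a $(2^{O(N')},1)$-atlas. In particular, every distribution has an atlas.
- Let $X=\Gamma(U)+U'$, where $U$ lies in the unit ball of $\mathbb R^{N'}$, the generator $\Gamma$ is $\Lambda$-Lipschitz, and $U'$ is independent log-concave noise. Rounding $U$ to a net gives $\kappa=1$ and $M\le(1+200\Lambda/s)^{N'}$. The support of $X$ may be all of $\mathbb R^N$.

**Theorem 2.2 (one classifier for all radii).** *Let $0<r_0\le r$, $\delta,\alpha\in(0,1/2]$ and $J=1+\lceil\log_{5/4}(r/r_0)\rceil$. Suppose that $\mu$ has an $(M,\kappa)$-atlas at each scale $(4/5)^ir$, $0\le i<J$. There is a valid certifier that makes at most*
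$$(MJ/\delta)^{c}\log(2/\alpha)$$
*queries, where $c$ is an absolute constant, with the following property. For every $f$ there is a set of $\mu$-measure at least $1-\delta$ on which:*

1. *$g_f(x)=f(x)$.*
2. *If $d(x)\ge r_0$, then with probability at least $1-\alpha$ the certifier returns $f(x)$ with radius at least $\bar d(x)/(10\kappa)$.*

Consider now arbitrary true labels. The accuracy of $g_f$ is within $\delta$ of that of $f$, and a class of probability $\pi$ loses at most $\delta/\pi$ of its class-wise accuracy. The certified accuracy at radius $R$ is at least the robust accuracy of $f$ at radius $10\kappa R$, minus $\delta+\alpha$. This holds for all $R$ with $r_0\le10\kappa R\le r$ at once, and the range $r/r_0$ enters the cost only through its logarithm. The theorem therefore controls the trade-off, the shrinking and the waterfall together.

A constant loss in the radius is unavoidable. Two point masses with different labels cannot both receive more than half of their margin.

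The theorem is consistent with the curse of Súkeník et al. Their certificate must compare Gaussians of different variances, because it knows only one probability at one noise level. Ours estimates probabilities at several levels and only compares Gaussians of equal variance.

## 3. The Design of $\sigma(x)$ for Log-Concave Data

We begin with one chart. For use in Section 4, labels are allowed to be random.

Let $(Z,L)$ be a random pair with $Z$ log-concave and $L\in\mathcal C$. Let $S_B$ be the support of the law of $Z$ restricted to $\{L=B\}$, and put $d(z,A)=\min_{B\ne A}\operatorname{dist}(z,S_B)$. The posterior class probabilities are
$$\pi_\sigma(B\mid y)=\mathbb P(L=B\mid Z+\sigma\xi=y),$$
defined for every $y$ by Bayes' formula.

Fix $\eta\in(0,0.01]$ and $\gamma\in(0,1)$, and define $b>2$ by $\Phi(-b)=\eta$. The base classifier $F_\sigma(y)$ draws
$$\ell=\lceil8\eta^{-2}\log(2/\gamma)\rceil$$
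independent labels from $\pi_\sigma(\cdot\mid y)$. It outputs a class if that class has frequency at least $1-3\eta/2$, and otherwise outputs the abstention symbol $\bot$. When $L=f(Z)$, each label costs one query of $f$ at a posterior sample. Define
$$p_\sigma(A\mid z)=\mathbb P\big(F_\sigma(z+\sigma\xi)=A\big),\qquad
w_\sigma(A\mid z)=\mathbb P\big(F_\sigma(z+\sigma\xi)\notin\{A,\bot\}\big).$$
These are the probabilities of a vote for $A$ and of a vote against $A$.

At most inputs, they obey nearly the same bounds as for a half-space at distance $d$, at all noise levels together.

**Theorem 3.1 (vote probabilities reveal the margin).** *Let $\sigma_k=2^{-k}\sigma_0$ for $k\ge0$. There is a Borel set of "typical" pairs $(z,A)$, containing $(Z,L)$ with probability at least $1-50\eta$, on which for every $k$*
$$w_{\sigma_k}(A\mid z)\le\Phi\big(-\max\{1,\,d(z,A)/\sigma_k\}\big)+\gamma,\tag{1}$$
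$$p_{\sigma_k}(A\mid z)\ge\Phi\big(d(z,A)/\sigma_k-2b\big)-\gamma\qquad\text{if }d(z,A)\ge4b\sigma_k.\tag{2}$$

The exceptional probability depends neither on the dimension nor on the number of classes, and it covers infinitely many noise levels. The proof combines Gaussian isoperimetry of the posterior with a martingale bound. Errors at different levels are charged to disjoint shells around the class supports, so they do not accumulate.

Now let $\mu$ be log-concave and take $(Z,L)=(X,f(X))$. We define
$$\sigma(x)=\max\{\sigma_k:\ p_{\sigma_k}(A\mid x)>1/2\text{ for some }A\in\mathcal C\},\tag{3}$$
and let $g_f(x)$ be the majority class at that level. If there is no such level, we put $\sigma(x)=0$ and $g_f(x)=f(x)$. This is the cascade rule of Jeong and Shin (2023), applied to the base classifiers above. The next lemma adapts their certificate so that it can also use levels below $\sigma(x)$.

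**Lemma 3.2.** *For every $x$, $A$ and $k$, we have $g_f=A$ on the open ball around $x$ of radius*
$$R_k(A\mid x)=\min\Big\{\sigma_k\Phi^{-1}\big(p_{\sigma_k}(A\mid x)\big),\ \min_{i<k}\sigma_i\Phi^{-1}\big(1-w_{\sigma_i}(A\mid x)\big)\Big\}.\tag{4}$$

**Theorem 3.3 (almost the full margin).** *Let $\mu$ be log-concave, $\varepsilon\in(0,1)$ and $\delta,\alpha\in(0,1/2]$. Choose*
$$\eta=\delta/50,\qquad t=4b/\varepsilon,\qquad\sigma_0=r/t,\qquad\gamma=\varepsilon\varphi(2t)/3 .$$
*For each $J\ge1$, the classifier defined by (3) has a valid certifier that makes at most $\delta^{-c/\varepsilon^2}J\log(2J/\alpha)$ queries, where $c$ is an absolute constant. For every $f$ there is a set of $\mu$-measure at least $1-\delta$, independent of $J$, on which:*

1. *$g_f(x)=f(x)$.*
2. *If $d(x)\ge2^{1-J}r$, then with probability at least $1-\alpha$ the certifier returns $f(x)$ with radius at least $(1-\varepsilon)\bar d(x)$.*

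On this set the proof also gives $\sigma(x)\ge\bar d(x)/(2t)$. The noise level is thus large far from the boundary, although the distance to the boundary is never supplied. No continuity or semi-elasticity of $\sigma(x)$ is required.

## 4. How to Combine the Charts

The design (3) does not extend to mixtures directly. Consider an equal mixture of the point mass at $0$ and $\mathcal N(0,I/N)$, labeled by whether $\|x\|>1/2$. Typical margins are close to $1/2$. After adding noise, the Kullback–Leibler divergence of the second component from the first is at most $1/(4N\sigma^4)$. No base classifier can separate them once $\sigma\gg N^{-1/4}$.

We therefore smooth within each chart, and use a distance function to decide which charts apply at $x$. This creates a difficulty. Theorem 3.1 leaves a small exceptional set in each chart, and that set depends on $f$. It could contain all the points of the chart that lie near the other components. The next lemma prevents this by trimming each chart before $f$ is known. Write $G^a=\{x:\operatorname{dist}(x,G)<a\}$.

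**Lemma 4.1 (cores).** *Let $\mu',\mu''$ be probability measures on $\mathbb R^N$, let $a>0$ and $\zeta,\tau\in(0,1)$. There is a Borel set $G\subseteq\operatorname{supp}\mu'$ with $\mu'(G)\ge1-\zeta$ such that every Borel set $H$ with $\mu'(H)\ge1-\tau$ satisfies*
$$\mu''(G^a\setminus H^a)\le2\tau/\zeta .$$

We now describe the classifier of Theorem 2.2. Fix one of the $J$ scales $s$ and its atlas, discarding indices of probability zero. Put
$$\zeta=\frac{\delta}{3J},\quad\tau=\frac{\delta^2}{18MJ^2},\quad\eta=\frac{\tau}{50},\quad u=\frac s\kappa,\quad\sigma=\frac u{16b},\quad\gamma=\frac{\varphi(16b)}{10},$$
where again $\Phi(-b)=\eta$. For each index $j$ we need three objects.

- **A core.** Let $\mu_j$ be the law of $X$ given $\Theta=j$, and let $O_j=(T_j(\operatorname{supp}\lambda_j))^s$. Take $G_j$ from Lemma 4.1 with $\mu'=\mu_j$, $\mu''=\mu(\cdot\mid O_j)$ and $a=u/4$.
- **An encoder.** By Kirszbraun's (1934) theorem, $T_j^{-1}$ extends to a 1-Lipschitz map $E_j:\mathbb R^N\to\mathbb R^{N_j}$.
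- **Votes.** Let $p^j,w^j$ be the probabilities $p_\sigma,w_\sigma$ of Section 3 for the pair $(Z,f(X))$ conditioned on $\Theta=j$. A posterior label is obtained by sampling $X$ from its conditional law and querying $f$.

Let $q(w)$ denote $\Phi^{-1}(w)$ clipped to $[0,16b]$. Define
$$V^j_B(x)=\sigma\,q\big(w^j(B\mid E_jx)\big)-\frac u{50},$$
$$D^s_B(x)=\min\Big\{\frac u4,\ \inf_j\max\big\{\operatorname{dist}(x,G_j),\,V^j_B(x)\big\}\Big\}.\tag{5}$$
Thus $D^s_B(x)$ is large when every chart either has its core far from $x$ or votes strongly against $B$.

Finally, let $D_B=\max_sD^s_B$, the maximum over the $J$ scales. The prediction $g_f(x)$ is a class minimizing $D_B(x)$, with ties resolved in favor of $f(x)$ and otherwise by a fixed order. The scale and chart that attain the extrema, and with them the effective noise, depend on $x$.

Every $D_B$ is 1-Lipschitz, so the class $A$ is certified with radius
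$$\tfrac12\Big(\min_{B\ne A}D_B(x)-D_A(x)\Big).\tag{6}$$

The certificates (4) and (6) remain valid if the posterior samplers are replaced by any fixed approximations. The data model is used only to show that predictions are preserved and radii are large.

## 5. Can the Number of Queries Be Reduced?

In this section $\alpha=10^{-3}$, $\delta\le10^{-3}$ and $\rho\in(0,1]$. Call a certifier *$(\rho,r,\delta)$-complete* for $\mu$ if, for every $f$, two conditions hold outside a set of measure at most $\delta$:

- $g_f(x)=f(x)$.
- If $d(x)\ge r$, the certifier returns $f(x)$ with radius at least $\rho r$ with probability at least $1-\alpha$.

This asks for certificates at a single scale only. The next two results allow arbitrary adaptive queries and unlimited computation.

**Theorem 5.1 (dependence on $M$).** *There is an absolute constant $N_0$ with the following property. Let $m\ge1$ be odd, $k=\lceil2m/\rho^2\rceil$, $r=\sqrt k$ and $N\ge\max\{N_0,k^8\}$. The uniform distribution on $\{0,1\}^N$ has an $(M,1)$-atlas with $M=N^{5k}$ at every scale $s\le r$. Every valid $(\rho,r,\delta)$-complete certifier for it needs more than*
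$$N^{m/8}\ge M^{\rho^2/120}$$
*queries in the worst case.*

Since $m$ is arbitrary, no polynomial in $N$ suffices for all distributions.

**Theorem 5.2 (dependence on $\delta$).** *For the uniform distribution on $[0,\rho r/2]$, every valid $(\rho,r,\delta)$-complete certifier needs at least $1/(8\delta)$ queries in the worst case.*

Combine these results, taking $m=1$, with Theorem 2.2 for $r_0=r$. For each fixed $\rho\le1/10$, the optimal number of queries, in the worst case over distributions with an $(M,1)$-atlas at scale $r$, is $(M/\delta)^{\Theta(1)}$.

The last result quantifies the gain from input dependence. For $K$ a positive multiple of 3, let $f_K(x)$ be the parity of $\lfloor2Kx\rfloor$ when $x<1/2$, and $0$ otherwise. Let $\mu$ be uniform on $[0,1]$ and $r=1/4$.

**Theorem 5.3 (constant noise).** *Run the procedure of Cohen et al. with any constant $\sigma$, any base classifier and $n$ samples. Suppose that on a set of measure $0.99$ it returns $f_K(x)$ with radius at least $\rho\bar d(x)$, with probability at least $1-\alpha$. Then $n\ge\exp(\rho^4K^2/1568)$.*

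For fixed $\rho<1$, Theorem 3.3 meets the same requirement with $O(\log K\log\log K)$ queries.

## 6. Related Work

Alfarra et al. (2022) and Wang et al. (2021) choose the noise for each input and obtain consistency by storing earlier certificates. Súkeník et al. (2022) give a stateless method for slowly varying $\sigma(x)$. Later stateless methods include the cascade of Jeong and Shin (2023), the adaptive composition of Lyu et al. (2024), and the separately smoothed variance predictor of Sun et al. (2026). These works prove that their certificates are valid and measure the radii experimentally. Jeong and Shin also identify calibration and abstention as the keys to a good cascade, and Theorem 3.3 supports that view.

The closest guarantee on the size of the radius is due to Głuch and Urbanke (2020). They build a robust classifier from a black-box one using padded partitions and unlabeled data. The target radius is fixed in advance, and they lose a factor of order $N'/\delta$ in it, where $N'$ is the doubling dimension of the support. For such data, Theorem 2.2 loses a factor of 10 at all radii together, with a number of queries exponential in $N'$. It also covers data of arbitrarily large doubling dimension. Their bound refers to the separation of the true classes and tolerates errors of $f$ additively, whereas our margin refers to the labels assigned by $f$.

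Lange and Vasilyan (2025) turn low noise sensitivity into robustness at a given radius, in order to learn half-spaces under log-concave marginals. Earlier links between noise sensitivity and boundary size appear in Neeman (2014) and Ford et al. (2019). Emmanouilidis et al. (2026) build certified classifiers for data whose latent distribution is close to a Gaussian mixture. Yang et al. (2020) observe that classifying by the nearest class support is accurate and robust on separated data. The rule (5) imitates that classifier with a bounded number of queries.

Several ingredients are borrowed. Denoising before classification is due to Salman et al. (2020), and was combined with diffusion models by Carlini et al. (2023). Voting over posterior samples appears in Xiao et al. (2023). Pairing strongly log-concave posteriors with a martingale is the method of stochastic localization (Eldan, 2013). Lemma 4.1 is a measure version of the deficiency argument associated with Hall's marriage theorem.

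## 7. Conclusions

Input-dependent smoothing can preserve the predictions of an arbitrary classifier while certifying a fixed fraction of each input's margin. Its query cost is governed by the number of log-concave pieces that meet locally, and this dependence is optimal up to a power.

The results concern scaling and do not yet give a practical algorithm. The exponents are large and have not been optimized, and we report no experiments. Only queries to $f$ are counted. Theorem 3.3 needs just a posterior sampler, but Theorem 2.2 also needs the atlas, the encoders and the cores, for which we give no efficient construction. Such a construction, even for Gaussian mixtures, is the main open problem. It is also open whether the fraction $1/10$ for $\kappa=1$ can be brought arbitrarily close to $1/2$.

## References

- Alfarra, M., Bibi, A., Torr, P., Ghanem, B. Data dependent randomized smoothing. *UAI*, 2022.
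- Bakry, D., Ledoux, M. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 1996.
- Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.
- Carlini, N., et al. (Certified!!) Adversarial robustness for free! *ICLR*, 2023.
- Cohen, J., Rosenfeld, E., Kolter, Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
- Emmanouilidis, K., Ding, T., Nguyen, N., Loizou, N., Vidal, R. Certified robustness from approximate Gaussian mixture structures in pretrained latent spaces. arXiv:2605.25352, 2026.
- Ford, N., Gilmer, J., Carlini, N., Cubuk, E. Adversarial examples are a natural consequence of test error in noise. *ICML*, 2019.
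- Głuch, G., Urbanke, R. Constructing a provably adversarially-robust classifier from a high accuracy one. *AISTATS*, 2020.
- Jeong, J., Shin, J. Multi-scale diffusion denoised smoothing. *NeurIPS*, 2023.
- Kirszbraun, M. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 1934.
- Lange, J., Vasilyan, A. Robust learning of halfspaces under log-concave marginals. arXiv:2505.13708, 2025.
- Lyu, S., Shaikh, S., Shpilevskiy, F., Shelhamer, E., Lécuyer, M. Adaptive randomized smoothing: Certified adversarial robustness for multi-step defences. *NeurIPS*, 2024.
- Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.
- Mohapatra, J., et al. Hidden cost of randomized smoothing. *AISTATS*, 2021.
- Neeman, J. Testing surface area with arbitrary accuracy. *STOC*, 2014.
- Salman, H., Sun, M., Yang, G., Kapoor, A., Kolter, Z. Denoised smoothing: A provable defense for pretrained classifiers. *NeurIPS*, 2020.
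- Súkeník, P., Kuvshinov, A., Günnemann, S. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.
- Sun, C., Mao, Y., Vechev, M. Dual randomized smoothing: Beyond global noise variance. *ICLR*, 2026.
- Wang, L., et al. Pretrain-to-finetune adversarial training via sample-wise randomized smoothing. OpenReview, 2021.
- Xiao, C., et al. DensePure: Understanding diffusion models for adversarial robustness. *ICLR*, 2023.
- Yang, Y.-Y., Rashtchian, C., Zhang, H., Salakhutdinov, R., Chaudhuri, K. A closer look at accuracy vs. robustness. *NeurIPS*, 2020.

## Appendix A. Proofs

### A.1 Standard facts

**(F1) Gaussian smoothing** (Cohen et al., 2019). Let $F$ be a randomized map, $\mathcal E$ a set of outputs, and $P(x)=\mathbb P(F(x+\sigma\xi)\in\mathcal E)$. Then
$$P(x_1)\ge\Phi\big(\Phi^{-1}(P(x_0))-\|x_1-x_0\|/\sigma\big).$$
Thus $\sigma\Phi^{-1}(P)$ is 1-Lipschitz unless $P\equiv0$ or $P\equiv1$.

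**(F2) Isoperimetry** (Bakry and Ledoux, 1996; see also Caffarelli, 2000). Let $\lambda$ be log-concave, and let $\nu$ be the probability measure proportional to $e^{-\|z-y\|^2/(2\sigma^2)}\lambda(dz)$. For Borel $S$ and $v>0$,
$$\nu(S^{v\sigma})\ge\Phi\big(\Phi^{-1}(\nu(S))+v\big).$$

**(F3) Empirical frequencies.** Draw $n$ independent samples from a distribution on a finite set. With probability at least $1-2e^{-n\gamma^2/8}$, all frequencies are within $\gamma/2$ of their probabilities. This follows by ordering the set and applying the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) with deviation $\gamma/4$.

Apply this to samples of $F_\sigma(z+\sigma\xi)$. Since $w_\sigma(A\mid z)=1-p_\sigma(A\mid z)-\mathbb P(\bot)$, all $p_\sigma(A\mid z)$ and $w_\sigma(A\mid z)$ are then estimated within $\gamma$. By *confidence bounds* we mean these estimates plus or minus $\gamma$, clipped to $[0,1]$. On the event above, they are correct and lie within $2\gamma$ of the true values.

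**(F4) Normal tails.** The function $\Phi$ is log-concave. For $v\ge0$ we have $\Phi(-v)\le\frac12e^{-v^2/2}$. For $v\ge1$ we have $\Phi(-v)\ge\varphi(v)/(2v)$.

**Lemma A.1.** *Let $\nu$ be as in (F2), $\nu(S)\ge\Phi(a)$, $h=\operatorname{dist}(\cdot,S)/\sigma$ and $v_0>0$. For $v\ge v_0$,*
$$\nu(h\ge v)\le\nu(h\ge v_0)\,\frac{\Phi(-a-v)}{\Phi(-a-v_0)}.$$
*Consequently, every nondecreasing $\psi\ge0$ that vanishes below $v_0$ satisfies*
$$\int\psi(h)\,d\nu\le\frac{\nu(h\ge v_0)}{\Phi(-a-v_0)}\int_{v_0}^\infty\psi(v)\varphi(a+v)\,dv .$$

*Proof.* We may assume $\nu(h\ge v_0)>0$ and $v>v_0$. By (F2), $\nu(h\ge v_0)=\Phi(-a')$ for some $a'\ge a+v_0$. The open $(v-v_0)\sigma$-neighborhood of $\{h<v_0\}$ lies in $\{h<v\}$. A second application of (F2) gives $\nu(h\ge v)\le\Phi(-a'-(v-v_0))$.

By log-concavity, $\Phi(-a'-(v-v_0))/\Phi(-a')$ is nonincreasing in $a'$. This proves the first claim. The second follows by stochastic domination. ∎

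### A.2 Proof of Theorem 3.1

Write $\pi_k=\pi_{\sigma_k}$ and define
$$W_k(z,A)=\mathbb P\big(\pi_k(B\mid z+\sigma_k\xi)\ge1-2\eta\text{ for some }B\ne A\big),$$
$$U_k(z,A)=\mathbb P\big(\pi_k(A\mid z+\sigma_k\xi)<1-\eta\big).$$
By (F3), with probability at least $1-\gamma$ all frequencies computed by $F_{\sigma_k}$ are accurate to within $\eta/2$. In that case it outputs $B$ whenever $\pi_k(B\mid y)\ge1-\eta$, and only when $\pi_k(B\mid y)\ge1-2\eta$. Hence
$$w_{\sigma_k}\le W_k+\gamma,\qquad1-p_{\sigma_k}\le U_k+\gamma .$$
It suffices to bound $W_k$ and $U_k$. From now on they, and $d$, are evaluated at $(Z,L)$.

If $L$ is almost surely constant, then $W_k=U_k=0$. Otherwise $d$ is almost surely finite. Sums below run over classes of positive probability. We use repeatedly that $Z\in S_L$ almost surely.

Let $\mathsf B$ be an independent Brownian motion and $Y_k=Z+\mathsf B(\sigma_k^2)$. The posterior law $\nu$ of $Z$ given $Y_k$ satisfies (F2) with $\sigma=\sigma_k$.

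**Step 1: confident mistakes are rare over all levels together.** The vectors $Y_i-Y_k$, $i<k$, are jointly independent of $(Z,L,Y_k)$. Therefore
$$\pi_k(B\mid Y_k)=\mathbb P(L=B\mid Y_0,\dots,Y_k).$$
Let $\mathcal E_{k,B}=\{\pi_k(B\mid Y_k)\ge1-2\eta\}$ and $\mathcal E_B=\bigcup_k\mathcal E_{k,B}$. Splitting $\mathcal E_B$ according to the first such $k$ gives $\mathbb P(\mathcal E_B,L=B)\ge(1-2\eta)\mathbb P(\mathcal E_B)$. It follows that
$$\sum_B\mathbb P(\mathcal E_B,\,L\ne B)\le\frac{2\eta}{1-2\eta}\sum_B\mathbb P(L=B)\le3\eta.\tag{7}$$
Also, $\sup_kW_k\le\mathbb P(\bigcup_{B\ne L}\mathcal E_B\mid Z,L)$. Since $\Phi(-1)>1/7$, Markov's inequality gives
$$\mathbb P\big(\sup_kW_k>\Phi(-1)\big)\le21\eta.\tag{8}$$

**Step 2: mistakes far from a class.** Put $\psi(v)=\mathbf 1\{v\ge1\}/\Phi(-v)$ and $h=h_{k,B}=\operatorname{dist}(\cdot,S_B)/\sigma_k$. On $\mathcal E_{k,B}$ we have $\nu(S_B)\ge0.98>\Phi(2)$. Lemma A.1 with $a=2$, $v_0=1$, together with (F4), gives
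$$\int\psi(h)\,d\nu\le\frac{\nu(h\ge1)}{\Phi(-3)}\int_1^\infty2ve^{-2v-2}\,dv=\frac{3e^{-4}}{2\Phi(-3)}\,\nu(h\ge1)\le21\,\nu(h\ge1).$$
Since $\Phi(-3)/\Phi(-2.5)<1/4$, the same lemma with $v_0=1/2$ gives $\nu(h\ge1)\le\frac14\nu(h\ge\frac12)$. Thus
$$\int\psi(h)\,d\nu\le7\,\nu\big(\tfrac12\le h<1\big).$$
For $B\ne L$ we have $d/\sigma_k\le h_{k,B}(Z)$. Conditioning on $Y_k$ therefore yields
$$\mathbb E\sum_kW_k\,\psi(d/\sigma_k)\le\sum_{k,B}\mathbb E\big[\mathbf 1_{\mathcal E_{k,B}}\psi(h_{k,B}(Z))\big]\le7\sum_{k,B}\mathbb P\big(\mathcal E_B,\ \sigma_k/2\le\operatorname{dist}(Z,S_B)<\sigma_k\big).$$
For fixed $B$ these shells are disjoint, and on each of them $L\ne B$ almost surely. By (7), the right side is at most $21\eta$.

By Markov's inequality, outside an event of probability $21\eta$ we have $W_k\le\Phi(-d/\sigma_k)$ for all $k$ with $d\ge\sigma_k$. Together with (8), this proves (1) outside an event of probability $42\eta$.

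**Step 3: abstentions far from the other classes.** Put $\chi(v)=\mathbf 1\{v\ge4b\}/\Phi(2b-v)$. For a class $A$, let $S'_A=\bigcup_{B\ne A}S_B$ and $h=\operatorname{dist}(\cdot,S'_A)/\sigma_k$.

If $\pi_k(A\mid Y_k)<1-\eta$, then $\nu(S'_A)\ge\Phi(-b)$. Apply Lemma A.1 with $a=-b$, $v_0=b$, and shift the variable of integration by $2b$:
$$\int\chi(h)\,d\nu\le2\nu(h\ge b)\int_{2b}^\infty\frac{\varphi(v+b)}{\Phi(-v)}\,dv\le2\nu(h\ge b)\int_{2b}^\infty2ve^{-bv-b^2/2}\,dv\le10e^{-5b^2/2}\,\nu(h\ge b).$$
The lemma also gives $\nu(h\ge2b)\le2\eta\,\nu(h\ge b)$, so $\nu(h\ge b)\le2\nu(b\le h<2b)$. On $\{L=A\}$ we have $d/\sigma_k=h(Z)$. Hence
$$\mathbb E\sum_kU_k\,\chi(d/\sigma_k)\le20e^{-5b^2/2}\sum_{A,k}\mathbb P\big(b\sigma_k\le\operatorname{dist}(Z,S'_A)<2b\sigma_k\big).$$
For fixed $A$ these shells are disjoint, and on each of them $L=A$ almost surely. The double sum is therefore at most 1.

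By (F4), $e^{-b^2/2}\le6b\eta$. Since $b>2$, the expectation is at most $120be^{-2b^2}\eta\le\eta$. Markov's inequality proves (2) outside an event of probability $\eta$.

The total exceptional probability is at most $43\eta$. ∎

### A.3 Proof of Lemma 3.2

Let $\|x'-x\|<R_k(A\mid x)$. By (F1), $p_{\sigma_k}(A\mid x')>1/2$, and $w_{\sigma_i}(A\mid x')<1/2$ for all $i<k$. So at $x'$ the first level with a majority class has index at most $k$, and that class is $A$. ∎

### A.4 Proof of Theorem 3.3

**The certifier.** At each level $k<J$ it draws
$$n_k=\big\lceil8\gamma^{-2}\log\big(2(k+1)(k+2)/\alpha\big)\big\rceil$$
samples. It evaluates (4) with lower confidence bounds $\underline p$ and upper confidence bounds $\overline w$. It returns the largest positive radius over all $k<J$ and all classes, with the corresponding class, and abstains if there is none.

By (F3), all bounds are correct and within $2\gamma$ of the truth with probability at least $1-\alpha$. Lemma 3.2 then gives validity.

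The number of queries is $\ell\sum_{k<J}n_k$. By (F4), $b^2\le2\log(50/\delta)$, so $1/\gamma\le\delta^{-O(1/\varepsilon^2)}$. This gives the stated count.

**The prediction.** Let $A=f(x)$ and suppose that $(x,A)$ is typical. By Theorem 3.1, such $x$ have measure at least $1-\delta$. By (1), $w_{\sigma_k}(A\mid x)<1/2$ for every $k$. No other class ever has a majority, so $g_f(x)=A$.

**The radius.** Suppose also that $\bar d=\bar d(x)\ge2^{1-J}r$. Let $k$ be the first index with $t\sigma_k\le\bar d$. Then $k<J$ and $t\le\bar d/\sigma_k<2t$. The choice of $\gamma$ ensures
$$\Phi(-v)+3\gamma\le\Phi(-v+\varepsilon)\qquad(1\le v\le2t).\tag{9}$$
Work on the event that all confidence bounds are within $2\gamma$ of the truth.

For $i<k$, put $v=\max\{1,\bar d/\sigma_i\}\le2t$. By (1) and (9),
$$\sigma_i\Phi^{-1}(1-\overline w_{\sigma_i})\ge\sigma_i(v-\varepsilon)\ge(1-\varepsilon)\sigma_iv\ge(1-\varepsilon)\bar d .$$
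At level $k$, inequality (2) applies because $t\ge4b$. Using (9) with $v=\bar d/\sigma_k-2b$ gives
$$\sigma_k\Phi^{-1}(\underline p_{\sigma_k})\ge\bar d-(2b+\varepsilon)\sigma_k\ge\bar d\,(1-3b/t)\ge(1-\varepsilon)\bar d .$$
So the estimated radius for $A$ is at least $(1-\varepsilon)\bar d$. By Lemma 3.2, no other class has a positive one. ∎

### A.5 Proof of Lemma 4.1

For Borel $G\subseteq\operatorname{supp}\mu'$, let $\Psi(G)=\mu'(G)-\zeta\mu''(G^a)$. Since $\Psi(\operatorname{supp}\mu')\ge1-\zeta$, we can choose $G$ with
$$\Psi(G)\ge\max\{1-\zeta,\ \sup\Psi-\tau\}.$$
Then $\mu'(G)\ge1-\zeta$. For $H$ as in the statement, the inequality $\Psi(G\cap H)\le\Psi(G)+\tau$ gives
$$\zeta\,\mu''\big(G^a\setminus(G\cap H)^a\big)\le\tau+\mu'(G\setminus H)\le2\tau .$$
Finally, $(G\cap H)^a\subseteq H^a$. ∎

### A.6 Proof of Theorem 2.2

We use the construction of Section 4.

**Step 1: validity and cost.** By (F1), each $V^j_B$ is 1-Lipschitz. Maxima and infima preserve this property, so each $D_B$ is 1-Lipschitz and nonnegative. If (6) is positive, then $A$ is the unique minimizer throughout the open ball of that radius.

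The support of $\mu_j$ lies within distance $u/100$ of the image of $T_j$. Hence $G_j^{u/4}\subseteq O_j$, and indices with $x\notin O_j$ do not affect (5). At most $M$ indices remain at each scale.

For each remaining index and scale, the certifier draws $n=\lceil8\gamma^{-2}\log(2MJ/\alpha)\rceil$ votes. Substituting confidence bounds in (5) gives bounds $\underline D_B$ and $\overline D_B$. The certifier returns the class $A$, if there is one, for which
$$R=\tfrac12\Big(\min_{B\ne A}\underline D_B(x)-\overline D_A(x)\Big)$$
is positive, together with $R$. By (F3), all confidence bounds are correct and within $2\gamma$ of the truth with probability at least $1-\alpha$. This proves validity.

The function $q$ is $1/\varphi(16b)$-Lipschitz. On the same event, each bound on $V^j_B(x)$ therefore has error at most
$$2\gamma\sigma/\varphi(16b)=\sigma/5\le u/100.\tag{10}$$

The number of queries is at most $MJn\ell$. Here $1/\eta=900MJ^2/\delta^2$, and (F4) gives $1/\gamma=O(\eta^{-256})$. The count is thus $(MJ/\delta)^{O(1)}\log(2/\alpha)$.

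**Step 2: the good set at one scale.** Fix $f$ and a scale $s$. Apply Theorem 3.1 in chart $j$ with $\sigma_0=\sigma$. Given $\Theta=j$, with probability at least $1-\tau$ the pair $(x,z)=(X,Z)$ satisfies
$$x\in S_{f(x)},\qquad\|x-T_jz\|\le u/100,\qquad(z,f(x))\text{ is typical in chart }j.\tag{11}$$
Choose a countable union of compact sets of such pairs that has the same probability, and let $H_j$ be its projection onto $x$. Then $H_j$ is Borel, $\mu_j(H_j)\ge1-\tau$, and every $x\in H_j$ has a partner $z$ satisfying (11).

Call $x$ *good at scale $s$* if both of the following hold:

- (a) $x\in G_j\cap H_j$ for some $j$.
- (b) For every $j$, if $x\in G_j^{u/4}$ then $x\in H_j^{u/4}$.

Condition (a) fails with probability at most $\mathbb P(X\notin G_\Theta\cap H_\Theta)\le\zeta+\tau$. By Lemma 4.1 and the overlap bound, condition (b) fails with probability at most
$$\sum_j\mu\big(G_j^{u/4}\setminus H_j^{u/4}\big)\le\frac{2\tau}\zeta\sum_j\mu(O_j)\le\frac{2M\tau}\zeta=\frac\delta{3J}.$$
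The total is at most $\delta/J$. Hence the points that are good at all $J$ scales have measure at least $1-\delta$.

Fix such a point $x$ and put $A=f(x)$. Statements about confidence bounds below refer to the event of Step 1.

**Step 3: the class $A$ is never excluded.** At any scale, take $j$ from (a) and a partner $z$ of $x$. By (1), $w^j(A\mid z)\le\Phi(-1)+\gamma<1/2$, so $q(w^j(A\mid z))=0$. Also,
$$\|E_jx-z\|=\|E_jx-E_jT_jz\|\le u/100 .$$
By (F1), $V^j_A(x)\le u/100-u/50=-u/100$. By (10), its upper confidence bound is at most 0.

Since $x\in G_j$, both $D^s_A(x)$ and its upper bound equal 0. This holds at every scale, so $D_A(x)=\overline D_A(x)=0$. The tie rule gives $g_f(x)=A$.

**Step 4: the other classes are excluded at every scale $s\le d(x)$.** Fix $B\ne A$ and an index $j$. If $\operatorname{dist}(x,G_j)\ge u/4$, the $j$-th term of (5) is already at least $u/4$.

Otherwise, (b) provides $x'\in H_j$ with $\|x-x'\|<u/4<d(x)$. Since $x'\in S_{f(x')}$, we must have $f(x')=A$. Let $z'$ be a partner of $x'$. Then $(z',A)$ is typical and
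$$\|E_jx-z'\|\le\|x-T_jz'\|\le0.26\,u .$$

We next bound the margin of $(z',A)$ in the latent space. Let $B'\ne A$. On the event $\{\Theta=j,\ f(X)=B'\}$ we have $\operatorname{dist}(T_jZ,S_{B'})\le u/100$ almost surely. By continuity, the same bound holds for every $z''$ in the latent support of the class $B'$. Since $d(x)\ge s$ and $u\le s$,
$$\kappa\|z'-z''\|\ge\|T_jz'-T_jz''\|\ge s-0.01\,u-0.26\,u\ge0.73\,s .$$
The latent margin is therefore at least $0.73\,u=11.68\,b\sigma$. By (2),
$$w^j(B\mid z')\ge p^j(A\mid z')\ge\Phi(9.68\,b)-\gamma .$$
Thus $q(w^j(B\mid z'))\ge9.68\,b-0.1\ge9.6\,b$, that is, $\sigma q(w^j(B\mid z'))\ge0.6\,u$. Moving from $z'$ to $E_jx$ and using (F1),
$$V^j_B(x)\ge0.6\,u-0.26\,u-0.02\,u=0.32\,u .$$
By (10), its lower confidence bound exceeds $u/4$. As $j$ was arbitrary, $\underline D_B(x)\ge u/4=s/(4\kappa)$.

**Step 5: the radius.** If $d(x)\ge r_0$, one of the $J$ scales satisfies $\frac45\bar d(x)\le s\le\bar d(x)$. By Steps 3 and 4, the certifier returns $A$ with radius at least $s/(8\kappa)\ge\bar d(x)/(10\kappa)$. ∎

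### A.7 Proof of Theorem 5.1

Write $|v-v'|$ for the Hamming distance between vertices, which equals $\|v-v'\|^2$.

Take one point-mass chart for each vertex. Vertices at distance less than $r$ from a common point have pairwise Hamming distances below $4k$. There are at most $(N+1)^{4k}\le N^{5k}$ of them, which proves the claim about the atlas. The inequality $N^{m/8}\ge M^{\rho^2/120}$ follows from $k\le3m/\rho^2$.

Suppose that a valid and complete certifier makes at most $Q\le N^{m/8}$ queries. All classifiers below take values $\pm1$ and are extended from the vertices by coordinatewise rounding, so queries may be regarded as vertices. The notation $o(1)$ refers to $N\to\infty$, uniformly over $m\le k\le N^{1/8}$.

Take the following independent objects:

- a centered Gaussian field $\omega$ on $\{0,1\}^N$ with covariance $\Sigma(v,v')=\exp(-|v-v'|/N^{1/3})$, which is a product of positive definite kernels;
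- variables $\omega'(v)$, one for each vertex, uniform on $[-\frac14,\frac14]$;
- a uniform vertex $x$ and a uniform set $I$ of $m$ coordinates;
- standard normals $a^+$ and $a^-$, conditioned on $a^+\ge1$ and $a^-\le-1$.

Let $x'$ be $x$ with the coordinates in $I$ flipped. It is also uniform and independent of $I$.

**Step 1: two runs that must certify.** If $|v-x|\le k$, then $\omega(v)-\omega(x)$ has variance at most $2k/N^{1/3}$. Therefore
$$\mathbb P\Big(\max_{|v-x|\le k}|\omega(v)-\omega(x)|>\tfrac12\Big)\le2(N+1)^k\exp\Big(-\frac{N^{1/3}}{16k}\Big)=o(1).$$
Outside this event, $\omega(x)\ge1$ implies that the classifier $\operatorname{sign}(\omega+\omega')$ has value $+1$ and margin at least $r$ at $x$.

By completeness, averaged over the classifier, the probability that the margin is at least $r$ and the certifier fails is at most $\delta+\alpha\le0.002$. Since $\mathbb P(\omega(x)\ge1)>0.15$, conditionally on $\omega(x)\ge1$ the certifier returns $+1$ with radius at least $\rho r$ with probability at least $0.98$.

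Define
$$\omega^+=\omega+(a^+-\omega(x))\,\Sigma(x,\cdot),\qquad\omega^-=\omega+(a^--\omega(x'))\,\Sigma(x',\cdot),$$
and $f^\pm=\operatorname{sign}(\omega^\pm+\omega')$. Given $x$, the field $\omega^+$ has the law of $\omega$ conditioned on $\omega(x)\ge1$. So the run on $(f^+,x)$ returns $+1$ with radius at least $\rho r$ with probability at least $0.98$. By symmetry, the run on $(f^-,x')$ returns $-1$ with the same guarantee.

**Step 2: one classifier that reproduces both runs.** Set $f^0(v)=f^+(v)$ if $v$ agrees with $x$ on a majority of $I$, and $f^0(v)=f^-(v)$ otherwise. Since $m$ is odd, the second case means that $v$ agrees with $x'$ on a majority of $I$.

Consider the queries of the run on $(f^+,x)$. This run is independent of $I$. A query $v$ with $|v-x|\le\sqrt N$ therefore disagrees with $x$ on a majority of $I$ with probability at most $2^mN^{-m/4}$. Summed over all queries, this is at most $(2N^{-1/8})^m=o(1)$.

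For the remaining queries, note that with probability $1-o(1)$ both $|a^+-\omega(x)|$ and $|a^--\omega(x')|$ are at most $N$. In that case every $v$ with $|v-x|>\sqrt N$ satisfies
$$|\omega^+(v)-\omega^-(v)|\le\Delta:=2N\exp\big(-(\sqrt N-m)/N^{1/3}\big).$$
At such a vertex, $f^+(v)\ne f^-(v)$ requires $|\omega^+(v)+\omega'(v)|\le\Delta$.

When $v$ is first queried, $\omega'(v)$ is independent of $\omega^+$ and of the past of the run, and it has density 2. So some query satisfies the last inequality with probability at most $4Q\Delta$. This is $o(1)$, because $\log Q\le N^{1/8}\log N$ while $\log\Delta=-(1-o(1))N^{1/6}$.

With probability $1-o(1)$, the run on $(f^+,x)$ thus queries only vertices where $f^0=f^+$. It then coincides with the run on $(f^0,x)$ that uses the same internal randomness. The same argument applies to $(f^-,x')$.

**Step 3: contradiction.** With probability at least $0.9$, the certifier applied to $f^0$ returns $+1$ at $x$ and $-1$ at $x'$, both with radius at least $\rho r$. But $\|x-x'\|=\sqrt m<\rho r$, so one of the two certificates is false for $g_{f^0}$. For each fixed $(f^0,x,x')$, validity bounds the probability of this by $2\alpha$. ∎

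### A.8 Proof of Theorem 5.2

The classifier $f\equiv0$ has infinite margin. By completeness, there is $x_0\in[0,\rho r/2]$ at which the certifier returns $0$ with radius at least $\rho r$ with probability at least $1-\alpha$.

Split the interval into $m=\lfloor1/(2\delta)\rfloor$ equal parts. If the certifier makes at most $m/2$ queries, some part $I$ is queried in this run with probability at most $1/2$. On the classifier $\mathbf 1_I$, it then returns the same kind of certificate at $x_0$ with probability at least $1/2-\alpha>\alpha$.

Validity forces $g_{\mathbf 1_I}=0$ on the whole interval. So $g_{\mathbf 1_I}$ differs from $\mathbf 1_I$ on a set of measure at least $2\delta$, which contradicts completeness. Hence more than $m/2\ge1/(8\delta)$ queries are needed. ∎

### A.9 Proof of Theorem 5.3

The Clopper–Pearson lower bound from $n$ samples is at most $\alpha^{1/n}\le1-1/(2n)$. By (F4), the reported radius is at most $\sigma\sqrt{2\log n}$. Points of $[3/4,1]$ have $\bar d=1/4$, and the procedure succeeds at some of them. Hence
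$$\rho/4\le\sigma\sqrt{2\log n}.\tag{12}$$

The interval $[0,1/2)$ consists of $K$ stripes of width $a=1/(2K)$. In the middle half of each stripe, $d\ge a/4$. Group the stripes into $K/3$ consecutive triples. If every triple contained a middle half with no successful point, the procedure would fail on a set of measure at least $1/12$. So there are successful points $x_1<x_2<x_3$ in the middle halves of three consecutive stripes.

Let $P(x)$ be the smoothed probability of the class $f_K(x_2)$. At each of the three points, success and a correct confidence bound occur together with positive probability. Therefore
$$P(x_2)\ge\Phi\big(\rho a/(4\sigma)\big),\qquad P(x_1),\,P(x_3)\le\tfrac12 .$$
Differentiating the Gaussian kernel gives $|P''|\le\mathbb E|\xi^2-1|/\sigma^2\le1/\sigma^2$. Comparison with the chord through $x_1$ and $x_3$ then gives
$$P(x_2)-\tfrac12\le\frac{(3a)^2}{8\sigma^2}.$$

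If $\rho a/(4\sigma)\le1$, the bound $\Phi(v)-\frac12\ge v/3$ on $[0,1]$ yields $\sigma\le13.5\,a/\rho$. Otherwise $\sigma<a/4$. In both cases $\sigma\le7/(\rho K)$. Substituting in (12) gives $\sqrt{2\log n}\ge\rho^2K/28$, which is the claim. ∎
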